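# Counting Spanning Trees Locally: A Query-Optimal Balanced Sampling Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of spanning trees $\tau(G)$ is a global quantity, yet the *tree entropy* $n^{-1}\ln\tau(G)$ of an $n$-vertex graph can be estimated from a few local queries. The best bound known to us, due to Lyons and Oveis Gharan, is $\tilde O(\varepsilon^{-5}+\varepsilon^{-2}\log^2 n)$ queries for additive error $\varepsilon$. We determine the query complexity up to a constant factor. It is $\Theta(\varepsilon^{-2}\log^2 D)$ on graphs of average degree at most $D$. The upper bound comes from an exactly unbiased estimator that makes fewer than 38 queries in expectation and has variance $O(\log^2 D)$. The estimator treats a random walk as a pull in a timing bandit: a longer run costs more, reveals all shorter runs, and contributes less variance. Under the weaker oracle of Lyons and Oveis Gharan, a variant replaces their $\varepsilon^{-5}$ by $\varepsilon^{-2}\log^3(1/\varepsilon)$. The same approach gives the tight bound $\Theta(s\,\varepsilon^{-2}\log^2\kappa)$ for the normalized log-determinant of an $s$-sparse diagonally dominant matrix with conditioning parameter $\kappa$.

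## 1 Introduction

Spanning tree counts measure the reliability of networks and normalize Gaussian fields on graphs. Kirchhoff's theorem expresses the count as a determinant, but evaluating it requires the whole graph. Lyons [2] showed that the tree entropy is governed by local information, namely the return probabilities of a random walk. Lyons and Oveis Gharan [3] turned this into a local algorithm.

Such an algorithm must decide how long to walk. Short walks miss late returns and give a biased answer, while long walks are expensive. Average return probabilities can decay as slowly as $\ell^{-1/3}$ in the walk length $\ell$. The algorithm of [3] therefore runs about $\varepsilon^{-2}$ walks of length about $\varepsilon^{-3}$. To our knowledge, the correct exponent of $1/\varepsilon$, between 2 and 5, has remained undetermined.

In this paper, we show that the exponent is 2, and we also determine the logarithmic factor. Our starting point is the timing bandit of Lin, Su, Wang and Chen [1]. There, a run of length $k$ costs $k$, reveals every shorter run, and yields a statistic of variance $O(1/k)$. Their algorithm runs geometrically spaced *anchor* lengths at frequencies proportional to $1/k$, which balances the uncertainty across scales. We show that random walks have the same structure once they are measured by the queries they make rather than the steps they take. The **contributions** are the following.

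▷ In Sec. 3, we write $\ln\tau(G)$ as a sum over loops, each of which may be charged to its vertices by any shift-invariant rule.

▷ In Sec. 4, we group loops by query cost and design a degree-dependent charging rule. Under this rule, each start vertex needs the balanced sampling rate at essentially one scale.

▷ In Sec. 5.1 and Sec. 5.2, we give Balanced Consecutive Loop Sampling (BCLS), prove that it needs $O(\varepsilon^{-2}\log^2D)$ queries, and prove a matching lower bound.

▷ In Sec. 5.3 and Sec. 5.4, we treat the random-neighbor oracle of [3] and diagonally dominant matrices.

## 2 Related Work

**Table 1.** Queries needed to estimate tree entropy within $\pm\varepsilon$. One may always take $D=n$.

| Result | Neighbor access | Queries |
|---|---|---|
| Lyons and Oveis Gharan [3] | random | $\tilde O(\varepsilon^{-5}+\varepsilon^{-2}\log^2n)$ |
| Theorem 6 | random | $O(\varepsilon^{-2}\log^3(1/\varepsilon)+\varepsilon^{-2}\log^2D)$ |
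| Theorem 4 | indexed | $O(\varepsilon^{-2}\log^2D)$ |
| Proposition 5 | either | $\Omega(\varepsilon^{-2}\log^2D)$ |

**Spanning Trees and Log-Determinants.** The closest work is [3], which truncates the series of [2] at a fixed walk length. Multiplicative approximations of $\tau(G)$ [4] and stochastic log-determinant estimators [5, 6] read the entire input. Locally solving a symmetric diagonally dominant linear system requires a number of queries polynomial in the condition number [7]. Theorem 7 shows that a polylogarithmic number suffices for the normalized log-determinant.

**Sampling Across Scales.** We take from [1] the combination of nested feedback, variance that shrinks with cost, and balanced anchors. Geometric allocations also underlie universal restarts [8] and multilevel Monte Carlo [9]. Removing bias by drawing a random level is the technique of [10].

Chazelle, Rubinfeld and Trevisan [11] count connected components using random search budgets and charges proportional to degree. The inverse-square budget law in Appendix G was used for the same task in [12]. Loop measures and their re-rooting are classical [13, Ch. 9]. The new ingredients here are the grouping of loops by query cost, the charging rule (3), and Lemma 3.

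## 3 Model and Problem Formulation

### 3.1 Access Model

Let $G=(V,E)$ be a simple connected graph with $n\ge2$ vertices, degrees $d_v$ and average degree $\bar d$. One query returns one of the following:

- a uniformly random vertex;
- the degree of a given vertex;
- the neighbor stored in a given *slot* $i\le d_v$ of the adjacency list of $v$.

The slots of $v$ correspond to the *arcs* (directed edges) leaving $v$. In the *random-neighbor model* of [3], the third query returns a uniformly random neighbor instead.

### 3.2 Problem Formulation

Let $h(G)=n^{-1}\ln\tau(G)$. We are given $0<\varepsilon\le1/48$ and an integer $D\ge3$ with $\bar d\le D$. The task is to output $h(G)\pm\varepsilon$ with probability at least $2/3$, using as few queries as possible.

All implicit constants are absolute. We write $H(m)=\sum_{g=1}^m1/g$. The notation $\|\cdot\|$ means the $L^2$ norm of a random variable for a fixed start vertex.

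### 3.3 An Exact Loop Formula

Let $P$ be a real square matrix. A *loop* is a sequence of indices $\gamma=(x_0,\dots,x_\ell)$ with $\ell\ge1$ and $x_\ell=x_0$. Put
$$P(\gamma)=\prod_{i=1}^\ell P(x_{i-1},x_i),\qquad N_v(\gamma)=|\{1\le i\le\ell:x_i=v\}|.$$
A *charging rule* assigns to each loop a probability distribution $\varphi(\cdot,\gamma)$ on its vertices. It must be invariant under cyclic shifts of the loop.

**Proposition 1.** *Suppose the entrywise absolute value $|P|$ has spectral radius less than one. Then every charging rule satisfies*
$$-\ln\det(I-P)=\sum_v\ \sum_{\gamma:\,x_0=v}P(\gamma)\,\frac{\varphi(v,\gamma)}{N_v(\gamma)}.\tag{1}$$

Appendix A gives the short proof.

Fix any root $o\in V$, and let $P$ be the transition matrix of simple random walk restricted to $V\setminus\{o\}$. Its spectral radius is less than one because $G$ is connected. The matrix-tree theorem gives $\tau(G)=\det(I-P)\prod_{v\ne o}d_v$.

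Start a walk at $v\ne o$ and stop it when it hits $o$. Let $\gamma_g$ be the walk up to its $g$-th return to $v$, if that return occurs. Then (1) becomes
$$\ln\tau(G)=\sum_{v\neq o}\Big(\ln d_v-\mathbb E_v\sum_{g}\frac{\varphi(v,\gamma_g)}{g}\Big),\tag{2}$$
where $g$ ranges over the returns that occur.

## 4 A Timing View of Random Walks

### 4.1 Connecting Walks with Timing Bandits

A walk that remembers the slots it has read pays only for new arcs. Let $q(\gamma)$ be the number of distinct arcs of $\gamma$. The *anchors* are $1,4,16,\dots$, and from now on $t$ always denotes an anchor. A loop has *level* $t$ if $t\le q(\gamma)<4t$.

Running a walk with a budget of $4t-1$ distinct arcs plays the role of pulling arm $t$ in [1]. It costs $O(t)$ queries and reveals every $\gamma_g$ of level at most $t$.

### 4.2 The Charging Rule and Problem Structures

For a loop $\gamma$ of level $t$ with vertex set $U$, and for $v\in U$, define
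$$a_t(u)=\max\Big\{\frac1t,\ \min\Big\{\frac{d_u}{t},\frac1{d_u}\Big\}\Big\},\qquad A(\gamma)=\sum_{u\in U}a_t(u),\qquad \varphi(v,\gamma)=\frac{a_t(v)}{A(\gamma)}.\tag{3}$$
This is a charging rule, since cyclic shifts preserve $U$ and $q(\gamma)$. The weights are nonincreasing in $t$ and satisfy
$$a_1(u)=1,\qquad a_t(u)\le\min\{t^{-1/2},\,d_u/t\}.\tag{4}$$

For the walk from $v$, the contribution of level $t$ to (2) is
$$Y_t=\sum_{g:\ \gamma_g\text{ has level }t}\frac{\varphi(v,\gamma_g)}{g}.$$
These variables have counterparts of all three structures of a timing bandit.

1. *Cost.* Observing $Y_t$ takes $O(t)$ queries.
2. *Shrinking variance.* We have $\mathbb EY_t^2=O(\ln^2(et)/t)$, as shown in (7) below.
3. *Consecutive feedback.* Observing $Y_t$ also reveals $Y_{t'}$ for all $t'\le t$.

## 5 Algorithm and Query Analysis

### 5.1 The Algorithm: BCLS

**Balanced Anchors.** The allocation of [1] suggests reaching anchor $t$ with probability $1/t$. Every level then has the same expected cost and, up to logarithms, the same variance bound. However, the total cost grows with the number of levels.

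**Degree-Adapted Balancing.** Rule (3) removes this growth. The weight $a_t(v)$ is comparable to $t^{-1/2}$ only when $t$ is comparable to $d_v^2$ or to $1$. Other levels can be sampled more sparingly. We therefore reach anchor $t$ with probability
$$\pi_t(v)=\max\{a_t(v)^2,\ t^{-3/2}\}.\tag{5}$$
This sequence starts at $1$ and decreases to $0$.

> **Algorithm 1: Balanced Consecutive Loop Sampling (one sample, root $o$)**
>
> 1. Draw a uniform vertex $v$. If $v=o$, return $X=0$.
> 2. Draw an anchor $K$ with $\Pr(K\ge t)=\pi_t(v)$ for all $t$.
> 3. Independently of $K$, run a simple random walk from $v$, caching all slots and degrees read. Stop when it hits $o$ or is about to use its $4K$-th distinct arc.
> 4. Compute $Z=\sum_{t\le K}Y_t/\pi_t(v)$ and return $X=\ln d_v-Z$.

The algorithm does not need to know $n$ or $|E|$.

### 5.2 Query Analysis

We first bound the number of returns that fit within a query budget. Let $R_t$ be the number of indices $g$ for which $\gamma_g$ has level at most $t$.

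**Lemma 2 (Few Returns).** *For all $v\ne o$ and all $t$, we have $\mathbb ER_t\le64t^3$ and $\|H(R_t)\|\le6+3\ln t$.*

The reason is that the walk escapes a small explored region with inverse-polynomial probability on each excursion. Appendix B gives the proof.

Next we control the denominator in (3). Call a loop *light* if $A(\gamma)<1/72$, and define
$$L_t=\sum_{g:\ \gamma_g\text{ is light, of level }t}\frac1g,\qquad S_t=\sum_{g:\ \gamma_g\text{ has level }t}\frac1g.$$

**Lemma 3 (Light Loops Are Rare).** *For all $v\ne o$ and all $t$, we have $\|L_t\|=O(t^{3/4}e^{-t/128})$.*

This is the main step, and Appendix C proves it. A light loop has many arcs among a few vertices of large degree. After possibly reversing time, nearly half of its arcs lead to a vertex of no larger degree. The loop contains too few such vertices for random slots to hit them that often.

The charge $\varphi(v,\gamma)$ is at most $1$ on light loops and at most $72a_t(v)$ on all others. Hence
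$$Y_t\le72\,a_t(v)\,S_t+L_t.\tag{6}$$
Levels are nondecreasing in $g$, so $\sum_{t'\le t}S_{t'}=H(R_t)$. Combining (4) and (6) with the two lemmas gives
$$\|Y_t\|=O\big(t^{-1/2}\ln(et)\big).\tag{7}$$

**Theorem 4.** *For every simple connected graph and every root, Algorithm 1 makes fewer than $38$ queries in expectation and satisfies*
$$\mathbb EX=h(G),\qquad \mathbb EX^2=O\big(\ln^2(e\bar d)\big).$$
*Consequently, $h(G)$ can be estimated within $\pm\varepsilon$ with probability at least $5/6$ using $O(\varepsilon^{-2}\ln^2D)$ queries in the worst case.*

Appendix D gives the proof. The bound is optimal.

**Proposition 5.** *Let $n=ND$ for an integer $N\ge\varepsilon^{-2}\ln^2D$. Estimating $h(G)$ within $\pm\varepsilon$ with probability $2/3$ requires $\Omega(\varepsilon^{-2}\ln^2D)$ queries, even on $n$-vertex graphs of maximum degree at most $D$.*

The hard graphs are chains of cliques and paths (Appendix E). The query complexity is therefore $\Theta(\varepsilon^{-2}\log^2D)$. In particular, it is $\Theta(\varepsilon^{-2})$ for bounded degree. Taking $N=D$ large shows that the bound $O(\varepsilon^{-2}\log^2n)$ for unrestricted graphs is also tight.

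### 5.3 Truncated BCLS

Steps along cached arcs cost time but no queries. Capping the anchor limits this time. It also lets us work under the oracle of [3].

**Theorem 6.** *In the random-neighbor model, $h(G)$ can be estimated within $\pm\varepsilon$ with probability at least $5/6$ using*
$$O\big(\varepsilon^{-2}\ln^2D+\varepsilon^{-2}\ln^3(1/\varepsilon)\big)$$
*queries in expectation. The expected total number of walk steps is $O(\varepsilon^{-4}\ln^4(1/\varepsilon))$.*

Appendix F gives the proof.

### 5.4 Diagonally Dominant Matrices

Let $\mathcal M(s,\kappa)$ be the class of real $n\times n$ matrices $M$, not necessarily symmetric, that have at most $s$ nonzero off-diagonal entries per row and satisfy
$$1+\sum_{y\ne x}|M_{xy}|\le M_{xx}\le\kappa\quad\text{for all }x.$$
The dimension $n$ is known. A query returns a diagonal entry, or the column and value of the $i$-th stored off-diagonal entry of a row. The storage order is arbitrary.

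**Theorem 7.** *Let $s\ge1$ and $\kappa\ge16$. The query complexity of estimating $n^{-1}\ln\det M$ within $\pm\varepsilon$ over $\mathcal M(s,\kappa)$, in the worst case over $n$, is $\Theta(s\,\varepsilon^{-2}\ln^2\kappa)$.*

Appendix G gives the proof.

*Remark 1.* Suppose $M$ is $s$-sparse, symmetric and weakly diagonally dominant, with spectrum in $[1,\kappa]$. Adding $(\varepsilon/2)I$ changes $n^{-1}\ln\det M$ by at most $\varepsilon/2$, and $(2/\varepsilon)M+I\in\mathcal M(s,1+2\kappa/\varepsilon)$. So $O(s\,\varepsilon^{-2}\ln^2(\kappa/\varepsilon))$ queries suffice for such matrices.

## 6 Conclusion

We determined, up to constant factors, the query complexity of estimating tree entropy and normalized log-determinants of sparse diagonally dominant matrices. Both results come from indexing walks by query cost and balancing the samples across scales. Two questions remain. The first is whether the running time can also be reduced to $\tilde O(\varepsilon^{-2})$, since our optimality results concern queries only. The second is whether the random-neighbor model needs the term $\varepsilon^{-2}\ln^3(1/\varepsilon)$.

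## Appendix A. Proof of Proposition 1

We have $-\ln\det(I-P)=\sum_{\ell\ge1}\operatorname{tr}(P^\ell)/\ell$. Here $\operatorname{tr}(P^\ell)$ is the sum of $P(\gamma)$ over loops of length $\ell$. The assumption on $|P|$ makes the sum over all loops absolutely convergent.

Let $f(\gamma)=\varphi(x_0,\gamma)/N_{x_0}(\gamma)$, and let $\sigma$ be the cyclic shift. For a loop of length $\ell$,
$$\sum_{i=0}^{\ell-1}f(\sigma^i\gamma)=\sum_{v\in\gamma}N_v(\gamma)\frac{\varphi(v,\gamma)}{N_v(\gamma)}=1.$$
The shift is a weight-preserving bijection on loops of length $\ell$. Summing over these loops therefore gives $\sum_\gamma P(\gamma)f(\gamma)=\operatorname{tr}(P^\ell)/\ell$. The same identity for $|P|$ shows that the right side of (1) converges absolutely. Summing over $\ell$ proves (1). ∎

## Appendix B. Proof of Lemma 2

Let *phase $k$* consist of the times, before hitting $o$, at which exactly $k$ distinct arcs have been used. During a phase, the set $W$ of visited vertices is fixed, $|W|\le k+1$, and $o\notin W$.

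Consider a visit to $v$ in phase $k$. We bound from below the probability that it is the last such visit.

- If $d_v>k$, the next arc is new with probability at least $1-k/d_v\ge1/(k+1)$.
- If $d_v\le k$, we use the escape formula [14, Ch. 2]. The walk reaches $V\setminus W$ before returning to $v$ with probability $1/(d_v\mathcal R)$, where $\mathcal R$ is the effective resistance between $v$ and $V\setminus W$. A shortest path from $v$ to $V\setminus W$ has at most $k+1$ edges, so $\mathcal R\le k+1$. Leaving $W$ uses a new arc.

In both cases the probability is at least $(k+1)^{-2}$. Phase $k$ thus contains at most $(k+1)^2$ visits to $v$ in expectation. Summing over $k<4t$ gives $\mathbb ER_t\le64t^3$.

Next, $H(m)\le\ln(e(1+m))$, and $x\mapsto\ln^2(e(1+x))$ is concave on $[0,\infty)$. For every nonnegative integer random variable $R$, Jensen's inequality gives
$$\|H(R)\|\le\ln\big(e(1+\mathbb ER)\big).\tag{8}$$
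For $R=R_t$, this is at most $1+\ln65+3\ln t\le6+3\ln t$. ∎

## Appendix C. Proof of Lemma 3

Fix $v$, $t$ and $g$, and put $c=1/72$. Let $E_g$ be the event that $\gamma_g$ exists, has level $t$, and is light. We first show that
$$\Pr(E_g)\le2e^{-t/32}.\tag{9}$$

**Structure of a light loop.** Call a vertex $u$ *high* if $d_u>\sqrt t$, and *low* otherwise. Every vertex has $a_t(u)\ge1/t$. Low vertices have $a_t(u)\ge d_u/t$, and high vertices have $a_t(u)\ge1/d_u$. So the vertex set $U$ of a light loop of level $t$ satisfies
$$|U|<ct,\qquad\sum_{u\in U\text{ low}}d_u<ct,\qquad\sum_{u\in U\text{ high}}\frac1{d_u}<c.\tag{10}$$
By the last inequality, every vertex $x$ satisfies
$$|\{y\in U:\ y\text{ is high},\ d_y\le d_x\}|\le c\,d_x.\tag{11}$$

By the middle inequality in (10), fewer than $2ct$ distinct arcs of the loop have a low endpoint. Hence at least $(1-2c)t$ of its distinct arcs join two high vertices.

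Call an arc $(x,y)$ *descending* if both ends are high and $d_y\le d_x$. Every arc between high vertices is descending or has a descending reverse. So either the loop or its reversal has at least $(1/2-c)t$ distinct descending arcs.

**Time reversal.** Reversal is a bijection on the loops that start at $v$, avoid $o$, and return to $v$ exactly $g$ times. It preserves the probability $\prod_{i<\ell}1/d_{x_i}$, the vertex set, and the number of distinct arcs.

Let $B$ be the event that $E_g$ holds and $\gamma_g$ has at least $(1/2-c)t$ distinct descending arcs. Then $\Pr(E_g)\le2\Pr(B)$.

**Collisions.** Call a step a *read* if it uses an arc for the first time. At a read from $x$, let $W_x$ be the set of previously visited high vertices of degree at most $d_x$. Call the read a *collision* if all three of the following hold:

- fewer than $d_x/2$ slots of $x$ were read before;
- $|W_x|\le c\,d_x$;
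- the step lands in $W_x$.

Condition on the past and on the current step being a read. The first two conditions are then determined, and the slot is uniform among the unread slots of $x$. These slots lead to distinct vertices because $G$ is simple. So the conditional probability of a collision is at most $c\,d_x/(d_x/2)=2c$.

Let $C$ be the number of collisions among the first $4t$ reads, or among all reads if there are fewer. Then $C$ is stochastically dominated by $\mathrm{Bin}(4t,2c)$, whose mean is $8ct$.

**Counting descending arcs.** Suppose $B$ holds. The distinct arcs of $\gamma_g$ are those of the first $q(\gamma_g)<4t$ reads. Classify each descending arc $(x,y)$ at the time it is read.

1. *The vertex $y$ has not been visited.* There are at most $|U|<ct$ such arcs.
2. *At least $d_x/2$ slots of $x$ have already been read.* By (11), at most $c\,d_x$ descending arcs of $\gamma_g$ leave $x$. This is at most $2c$ times the number of distinct arcs of $\gamma_g$ leaving $x$. Summing over such $x$ gives at most $2c\,q(\gamma_g)<8ct$ arcs.
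3. *Neither case applies.* Then $y\in W_x$, and $|W_x|\le c\,d_x$ by (11). So the read is a collision.

Therefore $B$ implies $C\ge(1/2-10c)t=8ct+t/4$. Hoeffding's inequality gives
$$\Pr(B)\le\exp\Big(-\frac{2(t/4)^2}{4t}\Big)=e^{-t/32},$$
which proves (9).

**Summing over returns.** The event $E_g$ implies $R_t\ge g$. Lemma 2 and Markov's inequality give $\Pr(E_g)\le64t^3/g$. Take the geometric mean of this bound and (9), and apply Minkowski's inequality:
$$\|L_t\|\le\sum_{g\ge1}\frac{\Pr(E_g)^{1/2}}{g}\le\big(128\,t^3e^{-t/32}\big)^{1/4}\sum_{g\ge1}g^{-5/4}=O\big(t^{3/4}e^{-t/128}\big).\qquad∎$$

## Appendix D. Proof of Theorem 4

Fix $v\ne o$ and write $d=d_v$, $a_t=a_t(v)$ and $\pi_t=\pi_t(v)$. For the analysis, continue the walk until it hits $o$. All $Y_t$ are then defined and jointly independent of $K$.

**Cost.** The algorithm makes two initial queries and at most two queries for each of at most $4K-1$ reads. This is at most $8K$ in total. By (3) and (5),
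$$\mathbb EK\le\sum_tt\,\pi_t\le\sum_tt^{-1/2}+\sum_t\min\Big\{\frac{d^2}t,\frac t{d^2}\Big\}\le2+\frac83.$$
The expected number of queries is thus at most $112/3<38$.

**Mean.** Averaging over $K$ gives $\mathbb EZ=\sum_t\mathbb EY_t$. Averaging over $v$ and using (2) gives $\mathbb EX=h(G)$.

**Second moment.** We have $\Pr(K\ge t,\ K\ge t')=\min\{\pi_t,\pi_{t'}\}\le\sqrt{\pi_t\pi_{t'}}$. Expanding the square yields
$$\mathbb E[Z^2\mid\text{walk}]\le\Big(\sum_t\frac{Y_t}{\sqrt{\pi_t}}\Big)^2.\tag{12}$$

By (4) and (5), $a_t/\sqrt{\pi_t}\le\min\{1,d\,t^{-1/4}\}$. This is at most $t^{-1/8}$ when $t>d^8$. Also, $1/\sqrt{\pi_t}\le t^{3/4}$. Let $t_0$ be the largest anchor not exceeding $d^8$. Then (6) gives
$$\sum_t\frac{Y_t}{\sqrt{\pi_t}}\le72\,H(R_{t_0})+72\sum_{t>t_0}t^{-1/8}H(R_t)+\sum_tt^{3/4}L_t.$$
By Lemma 2, the first term has norm at most $72(6+24\ln d)$ and the second has norm $O(1)$. By Lemma 3, the third has norm $O(1)$.

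Hence $\mathbb E[X^2\mid v]=O(\ln^2(ed_v))$. The function $\ln^2(ex)$ is concave on $[1,\infty)$, so $\mathbb EX^2=O(\ln^2(e\bar d))$.

**Estimation.** Obtain a root with one query, and average $m=O(\varepsilon^{-2}\ln^2D)$ independent samples. For a suitable constant, Chebyshev's inequality bounds the failure probability by $1/12$. Abort if the samples use more than $12\cdot38m$ queries. By Markov's inequality, this adds at most $1/12$ to the failure probability. ∎

## Appendix E. Proof of Proposition 5

Both of our lower bounds use the following standard sampling argument.

**Lemma 8.** *Let $0<\eta\le1/16$ and $N\ge3/\eta^2$. An $N\times s$ table has at most one marked cell in each row. Estimating the fraction $f$ of marked rows within $\pm\eta$ with probability $2/3$ requires $\Omega(s/\eta^2)$ cell probes.*

*Proof.* Mark each row independently with probability $p$, at a uniformly random position, where $p\in\{1/2,\ 1/2+4\eta\}$. Chebyshev's inequality gives $|f-p|<\eta$ with probability at least $11/12$. Comparing the estimate with $1/2+2\eta$ therefore identifies $p$ with probability at least $7/12$.

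So the two laws of the transcript have total variation distance at least $1/6$. By Pinsker's inequality, their KL divergence is at least $1/18$.

Consider a new probe in a row where $k<s$ cells have been probed and no mark has been found. It finds a mark with probability $p/(s-pk)$. For $p\in[1/2,3/4]$, this quantity lies in $[1/(2s),3/4]$, and its derivative in $p$ is at most $16/s$.

Since $\mathrm{KL}(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(b))\le(a-b)^2/(b(1-b))$, the probe contributes at most $(64\eta/s)^2\cdot8s=2^{15}\eta^2/s$. The answer to any other probe is determined by the past. The chain rule completes the proof. ∎

Take $s=1$ and build a graph from $N$ blocks, each with vertices $1,\dots,D$. Block $i$ is a clique if row $i$ is marked, and the path $1,2,\dots,D$ otherwise. Join vertex $D$ of each block to vertex $1$ of the next.

This graph is simple and connected, with maximum degree at most $D$. Each graph query can be answered with at most one probe. The joining edges are bridges, so Cayley's formula gives
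$$h(G)=f\cdot(1-2/D)\ln D.$$
An estimate of $h(G)$ within $\pm\varepsilon$ therefore determines $f$ within $\eta=3\varepsilon/\ln D\le1/16$. Since $N\ge3/\eta^2$, Lemma 8 gives the claim. ∎

## Appendix F. Proof of Theorem 6

Replace $K$ by $\min\{K,t^*\}$ for an anchor $t^*$, and call the resulting sum $Z^*$. Set $Z^*=0$ when $v=o$.

**Accuracy.** By (7), the bias is at most $\sum_{t>t^*}\|Y_t\|=O(\ln(et^*)/\sqrt{t^*})$. This is at most $\varepsilon/2$ for a suitable $t^*=O(\varepsilon^{-2}\ln^2(1/\varepsilon))$. Restricting (12) to $t\le t^*$ and using (6) gives
$$\|Z^*\|\le72\|H(R_{t^*})\|+\sum_tt^{3/4}\|L_t\|=O(\ln(1/\varepsilon)).$$

Estimate the mean of $\mathbf 1\{v\ne o\}\ln d_v$ from $O(\varepsilon^{-2}\ln^2D)$ samples. Separately, estimate the mean of $Z^*$ from $O(\varepsilon^{-2}\ln^2(1/\varepsilon))$ samples. By Chebyshev's inequality, each estimate is within $\varepsilon/4$ with probability at least $11/12$. Output their difference.

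**Queries.** Suppose the walk is at $x$ and knows $k$ arcs leaving $x$. With probability $k/d_x$, follow a uniformly random known arc. Otherwise, call the random-neighbor oracle until it returns a new arc, and follow that arc. This simulates the walk exactly.

Given the trajectory, the expected number of calls needed to read $k$ arcs leaving $x$ is
$$\sum_{i=0}^{k-1}\frac{d_x}{d_x-i}\le\sum_{i=0}^{k-1}\frac{k}{k-i}=kH(k).$$
Since $k<4t^*$, the cost computed in Appendix D grows by a factor of at most $H(4t^*)=O(\ln(1/\varepsilon))$. This gives the query bound.

**Steps.** Barnes and Feige [15] prove that, on a connected graph with at least $m$ edges, a random walk traverses $m$ distinct edges in $O(m^2)$ expected steps. If $|E|\ge4t$, a run with anchor $t$ therefore takes $O(t^2)$ expected steps. If $|E|<4t$, the same bound holds, because the expected hitting time of $o$ is at most $2|E|(n-1)$.

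By (4) and (5), $\pi_t(v)\le1/t$. So one sample takes $O(\sum_{t\le t^*}t)=O(t^*)$ expected steps. Multiplying by the number of samples completes the proof. ∎

## Appendix G. Proof of Theorem 7

**Upper bound.** Let $P(x,y)=-M_{xy}/M_{xx}$ for $y\ne x$, and let $P(x,x)=0$. Then $\det M=\det(I-P)\prod_xM_{xx}$. Every row sum of $|P|$ is at most $1-1/\kappa$.

Start a walk at a uniform index $v$. From $x$, it moves to $y$ with probability $|P(x,y)|$ and dies with the remaining probability. Its total number $R$ of returns satisfies $\mathbb ER\le\kappa$. Let $r_g$ be the number of distinct indices in $\gamma_g$, and let $\xi_g$ be the sign of $P(\gamma_g)$.

Draw an independent integer $K$ with $\Pr(K\ge r)=r^{-2}$ for all $r\ge1$. Run the walk until it dies or is about to visit a $(K+1)$-th distinct index, reading each visited row once. This takes at most $(s+1)\mathbb EK=O(s)$ expected queries. Return
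$$X=\ln M_{vv}-Z,\qquad Z=\sum_{g:\ r_g\le K}\frac{\xi_g\,r_g}{g}.$$

We have $\mathbb E[Z\mid\text{walk}]=\sum_g\xi_g/(g\,r_g)$. Proposition 1 with the uniform charging rule gives $\mathbb EX=n^{-1}\ln\det M$. Moreover,
$$\mathbb E[Z^2\mid\text{walk}]\le\sum_{g,g'\le R}\frac{r_gr_{g'}}{gg'\max\{r_g,r_{g'}\}^2}\le H(R)^2.$$
By (8), $\mathbb EX^2=O(\ln^2\kappa)$. Averaging and aborting as in Appendix D proves the upper bound.

**Lower bound.** Put $\eta=6\varepsilon/\ln\kappa\le1/16$. Take a table as in Lemma 8 with $N\ge\max\{s,3/\eta^2\}$. The matrix has two indices $i,i'$ for each table row, together with $s$ filler indices. Thus $n=2N+s\le3N$. Its rows are as follows.

- A filler row has diagonal entry $1$ and no other entry.
- Row $i'$ has diagonal entry $\kappa$, and entry $-(\kappa-2)$ in column $i$.
- Row $i$ has diagonal entry $\kappa$. If cell $(i,j)$ is unmarked, slot $j$ holds $1/s$ in the $j$-th filler column. If it is marked, slot $j$ holds $-(\kappa-2)$ in column $i'$.

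This matrix lies in $\mathcal M(s,\kappa)$, and each matrix query needs at most one probe.

The matrix is block triangular. The block on $\{i,i'\}$ has determinant $4(\kappa-1)$ if row $i$ is marked, and $\kappa^2$ otherwise. Hence
$$\frac{\ln\det M}{n}=\frac Nn\Big(2\ln\kappa-f\ln\frac{\kappa^2}{4(\kappa-1)}\Big).$$
For $\kappa\ge16$, the coefficient of $f$ has magnitude at least $\frac13\ln(\kappa/4)\ge\frac16\ln\kappa$. An estimate within $\pm\varepsilon$ therefore determines $f$ within $\pm\eta$. By Lemma 8, this requires $\Omega(s\,\varepsilon^{-2}\ln^2\kappa)$ queries. ∎
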